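# How Far Do Prices Fall in Sequential Auctions with Budget-Constrained Bidders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Devanur and Malec showed that prices never rise in the canonical equilibrium of a sequential first-price auction of $k$ identical items. Their setting has two completely informed bidders whose values far exceed their budgets. We determine how far the prices fall. We give an explicit formula for the closing price and the revenue at all but $k$ boundary values of the budget ratio. When both budget shares are bounded away from zero, its error is $O(1/k)$ of the total budget for the revenue, and $O(1/k)$ of the opening price for the closing price. For typical budgets the prices are almost flat and the seller collects almost all the money. Around each interior boundary, however, the closing price collapses within an exponentially narrow window, whose exponent we compute. No pure equilibrium avoids the resulting loss of revenue, but a seller who knows the budgets avoids it by withholding at most one item. Finally, we show that the exact prices are piecewise linear in the budgets with $2^{\Theta(k)}$ pieces.

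## 1 Introduction

Identical lots sold one after another tend to fetch lower and lower prices (Ashenfelter, 1989). Huang, Devanur and Malec (2012), henceforth HDM, showed that budgets alone can produce this pattern. In their model, $k$ identical items are sold by successive first-price auctions to two agents with commonly known budgets. Each agent cares first about the number of items she wins and then about the money she keeps. HDM construct a *canonical* equilibrium with two phases: an early buyer wins all of her items at non-increasing prices, and a late buyer then takes the rest at one closing price.

This gives the direction in which prices move, but not the distance. The closing price could be within a hair of the opening price, or it could be nearly zero. Both happen in HDM's tables for two and three items, which are already intricate. We ask how large the decline is for general $k$, and what it costs the seller.

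The allocation changes when a budget share crosses a multiple of $1/(k+1)$, and we call these shares *boundaries*. Suppose the early buyer wins $a$ items and the late buyer wins $b=k-a\ge1$. Let $q$ be the late buyer's budget divided by $b+1$, and write the early buyer's budget as $(a+\theta)q$. Then $\theta\in(0,1]$ measures the distance to a boundary. Write the closing price as $(1-D/b)q$, so that the decline is worth $D$ free items to the late buyer. With $\mu=(a+1)/(k+1)$, our main theorem says that $D$ is within $6/\mu$ of the solution $d$ of

$$
\frac{1}{1+\mu d}\prod_{i=b}^{k}\Big(1-\frac di\Big)=\theta .
$$

This holds for every $k$ and every $\theta$, however small. It leads to the following picture.

- The decline is logarithmic in the distance to a boundary, so it is usually negligible.
- Exponentially close to a boundary, prices crash.
- The exact solution has exponentially many cases.

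We discuss these in turn.

**Typical Budgets.** For comparable budgets and $\theta\ge e^{-\sqrt k}$, the late buyer saves the price of about $\ln(1/\theta)/\ln(k/b)$ items. For constant $\theta$ this is a bounded number, although she buys a constant fraction of the supply. If the budget share is uniformly random, the expected fraction of the money left unspent is $\Theta(\log k/k)$.

**Crashes.** A decline by a constant factor occurs exactly when $\theta$ is exponentially small, and we find the exponent for each factor. The price then stays near $q$ until a few rounds before the early buyer leaves, and drops there. At the bottom of a crash the late buyer pays almost nothing. For example, if $k$ is large and odd and the budgets are unequal but sufficiently close, the seller receives about half of the money. With one item fewer she would receive almost all of it. The loss does not come from the equilibrium refinement: no pure Nash equilibrium exceeds the canonical revenue by more than $q$.

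**Number of Cases.** For one, two and three items, HDM find $1$, $3$ and $7$ ranges of the budget ratio below $1$, each with its own linear price formulas. We prove that the number of ranges is at most $2^k-1$ and at least $2^{\Omega(k)}$. A table like theirs must therefore be exponentially long.

### 1.1 Related Work

The closest work is HDM. We use their model, their recursive definition of the canonical outcome and their monotonicity of utilities. Our description of the outcome also gives a short proof of their results on the order of winners and on declining prices, and we claim no novelty for those two statements. Exact prices with budgets were found for two items by Pitchik and Schotter (1986, 1988) and Benoît and Krishna (2001), and for three items by HDM. We know of no earlier estimate of the size of the decline in this model for general $k$.

A parallel literature replaces budgets by declining marginal values. Prices decline with two buyers (Gale and Stegeman, 2001), also when overbidding is forbidden (Ahunbay, Lucier and Vetta, 2020). They need not decline with more buyers (Narayan, Prebet and Vetta, 2019). Ahunbay et al. relate equilibrium utilities to what a buyer can guarantee, as we do in Proposition 3.6. In these models a subgame is determined by the items won so far, whereas ours also depends on the prices paid.

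Our method borrows two ideas from the theory of bidding games (Lazarus et al., 1999). One is to compute threshold budgets by balancing the two outcomes of a round. The other is to compare the bidding game with a process whose winners are random. See Avni, Henzinger and Ibsen-Jensen (2018) for the *poorman* rule, in which payments leave the game as they do here. In those games leftover money is not the payoff.

### 1.2 Techniques and Difficulties

The recursion for the canonical outcome has a continuous state and exponentially many linear pieces, so we cannot hope to write its solution down piece by piece. We take three steps.

First, we fix the money that the late buyer keeps. The budget pairs that leave her one unit form a convex polygonal curve, and the curves for $k$ items are obtained from those for $k-1$ items by a simple rule.

Second, we find a conserved quantity. Suppose the $a$ wins of one agent and the $b$ wins of the other occurred in uniformly random order. Then the early buyer's slack $\theta q$ would be a martingale, *whatever the prices*. The late buyer saves more than $D$ items only on orders that end with more than $D$ of her wins. The probability of such an order is the source of the product above.

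Third, the reference price $q$ drifts when the late buyer wins a round. The drift has a favorable sign for the lower bound on $\theta$. For the upper bound it must be controlled, because a small error in $D$ is amplified exponentially in $\theta$. We do this by two inductions, the second of which uses the first.

**Organization.** Section 2 fixes the model and reviews the cases with few items. Section 3 states the results, and Section 4 derives the corollaries. Section 5 compares the revenue with that of HDM's proposed second-price outcome. Section 6 lists open questions. The remaining proofs are in the appendices.

## 2 Preliminaries

**Problem definition.** Two agents with budgets $B_1,B_2>0$ bid in $k$ successive first-price auctions. Agent $i$ receives $v_i$ per item plus her remaining budget, where $v_i>2^k\max(B_1,B_2)$. All of this is common knowledge. An agent may bid any amount up to her budget. For $p$ below her budget she may also bid $p+$, which beats $p$ and pays $p$ (see Paes Leme, Syrgkanis and Tardos, 2012). Ties are broken by a fair coin.

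**The canonical outcome.** If one budget exceeds $k$ times the other, the richer agent wins every item and pays the other's budget each time. Otherwise, let $W_i(p)$ and $L_i(p)$ be agent $i$'s utility when she wins, respectively loses, the first item at price $p$ and the canonical outcome for $k-1$ items follows. HDM (Proposition 3.4) show that $W_i$ is decreasing and $L_i$ is non-decreasing. The *critical price* of agent $i$ is the price at which $W_i-L_i$ changes sign. The agent with the higher critical price wins the first item and pays the lower one. Equal critical prices produce a tie.

HDM show that this outcome is the unique subgame perfect equilibrium that satisfies their trembling-hand refinement (Theorem 3.5 and Proposition 3.9). Our proofs use only the definition and the monotonicity just quoted.

**Notation.** A budget pair is on the *boundary* if $(k+1)B_1/(B_1+B_2)$ is an integer. Unless we say otherwise, the budgets are off the boundary. We can then number the agents, with budgets $x$ and $y$, and choose integers $a,b\ge0$ with $a+b=k$, so that

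$$
\frac a{b+1}<\frac xy\le\frac{a+1}{b+1}.
$$

Agent 1 is the *early buyer* and agent 2 is the *late buyer*. Put

$$
q=\frac y{b+1},\qquad \sigma=x-aq,\qquad \theta=\frac\sigma q\in(0,1],\qquad \mu=\frac{a+1}{k+1}.
$$

When $\theta=1$ either numbering may be used. The early buyer's share is $s_1=x/(x+y)=(a+\theta)/(k+1+\theta)$. It satisfies $\mu-\frac1{k+1}<s_1<\mu$, and

$$
\theta\,(1-s_1)=\text{the fractional part of }(k+1)s_1. \tag{1}
$$

In the canonical outcome agent 1 wins $a$ items and keeps some amount $\ell$ (Theorem 3.1 below). If $b\ge1$, agent 2 then wins $b$ items at the *closing price* $r=\ell$. Define the *discount* $D$ by $r=(1-D/b)q$, and put $D=0$ if $b=0$. Agent 2 keeps $(1+D)q$, and $0<\ell\le q$. Hence the revenue satisfies

$$
1-\frac{\mathrm{Rev}}{x+y}=\frac{1+D+\ell/q}{k+1+\theta}. \tag{2}
$$

### 2.1 Warm-up: Few-item cases

Table 1 restates the nontrivial closing prices from HDM's Tables 1 and 2 in these coordinates. The last column lists the budget pairs at which the formula changes, scaled so that agent 2 keeps one unit.

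**Table 1.** Closing prices for two and three items.

| $(a,b)$ | $r/q$ | Corners $(x,y)$ |
|---|---|---|
| $(1,1)$ | $\min\{2\theta,\ \frac{1+\theta}2\}$ | $(\frac12,1),\ (1,\frac32)$ |
| $(1,2)$ | $\min\{3\theta,\ \frac14+\theta,\ \frac{1+\theta}2\}$ | $(\frac13,1),\ (\frac12,\frac43),\ (1,2)$ |
| $(2,1)$ | $\min\{3\theta,\ \frac12+\frac{3\theta}4,\ \frac{2+\theta}3\}$ | $(1,1),\ (\frac53,\frac32),\ (2,\frac53)$ |

**Observations.** In each row $r/q$ is concave in $\theta$ and rises from $0$ to $1$. Its initial slope is $\binom ka$, which suggests that the rise becomes very steep for large $k$. The number of pieces is also $\binom ka$.

## 3 General Case

### 3.1 Budget Curves

Let $C_{0,b}$ be the polygonal path through $(0,0),(0,1),(1,b+1)$. Let $C_{a,0}$ be the path through $(0,0),(a,1),(a+1,1)$. For $a,b\ge1$ define

$$
C_{a,b}=\{(x,y):\ (x-p,y)\in C_{a-1,b}\ \text{ and }\ (x,y-p)\in C_{a,b-1}\ \text{ for some }p\}.
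$$

We show in Appendix A that each $z\in C_{a,b}$ has a unique such $p=p(z)$. We call $z_1=(x-p,y)$ and $z_2=(x,y-p)$ the *children* of $z$. On $C_{0,b}$ we put $p(z)=x$, and on $C_{a,0}$ we put $p(z)=y$.

**Theorem 3.1.** *Off the boundary, the budgets can be written uniquely as $(x,y)=\lambda z$ with $\lambda>0$ and $z\in C_{a,b}$. In the canonical outcome agent 1 wins $a$ items, and agent 2 wins $b$ items and keeps $\lambda$.*

*If $b\ge1$, the first $a$ prices are $\lambda p(z),\lambda p(z_1),\lambda p((z_1)_1),\dots$ and are paid by agent 1. The last $b$ prices equal $r=(y-\lambda)/b$, which is also what agent 1 keeps. The prices are non-increasing, and the first lies in $[x/(a+1),\,q]$. Ties may change the order of the winners, but not the price sequence or the utilities.*

### 3.2 The Size of the Decline

For $b\ge1$ define

$$
P_{a,b}(d)=\prod_{i=b}^{a+b}\Big(1-\frac di\Big)\quad(0\le d\le b),\qquad P_{a,b}(d)=0\quad(d>b).
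$$

This function is convex and non-increasing. Let $Q_{a,b}\ge P_{a,b}$ be its linear interpolation between consecutive integers. We drop the subscripts when they are clear. Since $\sum_{i=b}^k1/i\ge\ln\frac{k+1}b=-\ln(1-\mu)$, we have

$$
P(d+t)\le(1-\mu)^tP(d)\le e^{-\mu t}P(d)\qquad(d,t\ge0). \tag{3}
$$

The same holds for $Q$ when $t$ is an integer. Our main result is the following.

**Theorem 3.2.** *Suppose the budgets are off the boundary and $b\ge1$. Then $\theta\le P(D)$, and*

$$
\frac{1-\mu}4\cdot\frac{Q(D)}{1+\mu D}\ \le\ \theta\ \le\ 101\cdot\frac{Q(D)}{1+\mu D}. \tag{4}
$$

*Let $D^*\in[0,b)$ be the solution of $P(D^*)=\theta\,(1+\mu D^*)$. Then*

$$
|D-D^*|\le\frac6\mu\qquad\text{and}\qquad\Big|\frac{\mathrm{Rev}}{x+y}-\Big(1-\frac{D^*}k\Big)\Big|\le\frac8{\mu k}.
$$

The next two corollaries describe the depth and the shape of the decline.

**Corollary 3.3.** *The following hold off the boundary.*

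1. *Always, $D\le\mu^{-1}\ln(1/\theta)$.*
2. *If $c\le\mu\le1-c$ for a constant $c>0$, and $\theta\ge e^{-\sqrt k}$, then*
$$
D=\frac{\ln(1/\theta)-\ln\ln(e/\theta)}{\ln\frac1{1-\mu}}+O_c(1).
$$
3. *Fix $s,\rho\in(0,1)$, and let $k\to\infty$ with $a/k\to s$. Then $r\le\rho q$ if and only if $\theta\le\theta_\rho$, for a threshold $\theta_\rho=\exp(-k(I_s(\rho)+o(1)))$, where*
$$
I_s(\rho)=-\int_{1-s}^1\ln\Big(1-\frac{(1-s)(1-\rho)}t\Big)\,dt .
$$
*At $\theta=\theta_\rho$ the revenue is a fraction $s+(1-s)\rho+o(1)$ of the total budget.*

As $\rho$ falls from $1$ to $0$, the exponent $I_s(\rho)$ rises from $0$ to the entropy $-s\ln s-(1-s)\ln(1-s)$.

**Corollary 3.4.** *Suppose the budgets are off the boundary, $b\ge1$ and $1\le i\le a$. The price in round $a+1-i$ lies between $\big(1-(1-D/k)^i\big)q$ and $q$.*

Thus, when $D=\Omega(k)$, all but an $\varepsilon q$ part of the decline takes place in the $O(\log(1/\varepsilon))$ rounds before the winner changes.

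### 3.3 Revenue

**Corollary 3.5.**

1. *If $B_1/(B_1+B_2)$ is uniform on $(0,1)$, the expected fraction of the total budget left unspent lies between $(1-o(1))\frac{\ln k}k$ and $(2+o(1))\frac{\ln k}k$. If this share has any fixed density, the expected fraction tends to $0$.*
2. *Let $k\ge2$ and let the budgets be arbitrary, with smaller share $s$. For at least one of the supplies $k-1$ and $k$, the revenue is at least*
$$
\Big(1-\frac{2+s^{-1}\ln(2/s)}k\Big)(B_1+B_2).
$$

The late buyer's discount does not depend on her opponent's cooperation.

**Proposition 3.6.** *Suppose the budgets are off the boundary, and let $\varepsilon>0$. Agent 2 has a strategy that, against any play, wins either more than $b$ items, or $b$ items while keeping at least $(1+D)q-\varepsilon$. Consequently, the expected revenue of any pure Nash equilibrium is at most $\mathrm{Rev}+q$.*

### 3.4 The Number of Phases

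A *phase* is a maximal open interval of ratios $B_1/B_2$ in $(0,1)$ that contains no boundary ratio and on which each of the $k$ prices is a linear function of $(B_1,B_2)$. Phases are the rows of HDM's tables. Let $N_k$ be their number.

**Theorem 3.7.** *There is an absolute constant $c>0$ such that $2^{ck}\le N_k\le2^k-1$ for all sufficiently large $k$. The upper bound holds for every $k\ge1$.*

**Dependencies.** Appendix A proves Theorem 3.1 and Proposition 3.6. Appendix B proves Theorem 3.2 from the properties of the curves. Appendix C proves Theorem 3.7, and needs the constant-factor accuracy of (4).

## 4 Proofs of the Corollaries

For $b\ge1$, Appendix A shows that $\theta$ is a continuous function $\theta_{a,b}(D)$ of the discount, strictly decreasing from $1$ to $0$ on $[0,b]$.

### 4.1 Depth and Shape of the Decline

*Proof of Corollary 3.3.* Part 1 follows from $\theta\le P(D)\le e^{-\mu D}$, and is trivial when $b=0$.

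For part 2, the same inequality gives $D^*=O(\sqrt k)$. Therefore $\ln P(D^*)=D^*\ln(1-\mu)+O(1)$, and

$$
\ln(1/\theta)=D^*\ln\tfrac1{1-\mu}+\ln(1+\mu D^*)+O(1).
$$

This shows that $1+\mu D^*$ is within a constant factor of $\ln(e/\theta)$. Substitute this into the middle term and use $|D-D^*|\le6/\mu$.

For part 3, put $d=(1-\rho)b$ and $\theta_\rho=\theta_{a,b}(d)$. By Theorem 3.2, $\theta_\rho$ lies between $P(d)/(4(k+1)^2)$ and $P(d)$. The quantity $-k^{-1}\ln P(d)$ is a Riemann sum converging to $I_s(\rho)$. The revenue follows from (2). ∎

*Proof of Corollary 3.4.* In that round the state lies on $C_{i,b}$, with the same $q$ and $D$ as at the start. By (7) below, the price is $(1-\eta)q$ with $0\le\eta\le\theta_{i-1,b}(D)$. Finally, $\theta_{i-1,b}(D)\le P_{i-1,b}(D)\le(1-D/k)^i$. ∎

### 4.2 Random Budgets and Withholding

*Proof of Corollary 3.5.* For part 1, split $(0,1)$ into $2(k+1)$ intervals according to $a$ and the identity of the early buyer. On each interval,

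$$
\frac{b+1}{(k+2)^2}\le\frac{ds_1}{d\theta}\le\frac1{k+1}.
$$

Corollary 3.3(1) gives $\int_0^1D\,d\theta\le1/\mu$. Hence $\mathbb E D\le2\sum_{a=0}^k\frac1{a+1}=2\ln k+O(1)$.

In the other direction, Lemma B.1 gives a random variable $J$ of mean $b/(a+1)$ such that

$$
\int_0^1D\,d\theta=\int_0^b\theta_{a,b}(t)\,dt\ \ge\ \mathbb E\int_0^J\Big(1-\frac tJ\Big)dt=\frac b{2(a+1)} .
$$

Hence $\mathbb ED\ge\sum_{a=0}^k\frac{b(b+1)}{(a+1)(k+2)^2}=\ln k-O(1)$. Now apply (2). The unspent fraction is bounded and tends to $0$ in Lebesgue measure, so its mean tends to $0$ under any fixed density.

For part 2, the numbers $ks$ and $(k+1)s$ differ by $s\le\frac12$. So one of them is at distance at least $s/2$ from the integers, and the same then holds for the share $1-s$. For the corresponding supply the budgets are off the boundary, $\theta\ge s/2$ by (1), and $\mu\ge s$. Apply Corollary 3.3(1) and (2). ∎

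## 5 Comparison with the Second-Price Auction

HDM (Section 3.4) suggest that under the second-price rule the loser pushes the price up to the *higher* of the two critical prices. They leave the resulting equilibrium open. We compute the outcome that this rule defines, but do not address its stability.

Define the *upper outcome* by the recursion of Section 2, except that the winner pays the higher critical price. The case in which one budget exceeds $k$ times the other is unchanged. In locating a critical price we ignore the finitely many prices that lead to a boundary pair. Although each round now selects the higher of two prices, the seller is no better off, and typically much worse off.

**Proposition 5.1.** *Off the boundary, in the upper outcome agent 1 buys $a$ items at price $q$ and agent 2 buys $b$ items at price $\theta q$. The revenue is at most the canonical revenue. If $s=B_1/(B_1+B_2)$ has a fixed density, the expected fraction of the total budget collected tends to $\frac12+\mathbb E[s(1-s)]\le\frac34$.*

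*Proof.* We use induction on $k$. The cases $a=0$ and $b=0$ hold by definition. The claimed utilities are $av_1+\sigma$ and $bv_2+y-b\sigma$. Each is increasing in the agent's own budget and non-increasing in the other's. This remains true across $\theta=1$, where the utilities are continuous, and across boundaries, where an item changes hands. So, by the induction hypothesis, each $W_i-L_i$ is decreasing.

If the first item sells at price $q$, then $q$ and $\theta$ are unchanged whoever wins. Thus $W_1(q)=L_1(q)$ and $W_2(q)-L_2(q)=\sigma-q\le0$. Agent 1's critical price is $q$. Agent 2's is lower, unless $\theta=1$, in which case all prices equal $q$. This proves the first claim.

For $b\ge1$ the two revenues are $x+(b-1)\sigma$ and $x+(b-1)r$. We have $r\ge\sigma$, because by (6) below $\sigma$ does not decrease along the canonical path, and it equals $r$ once agent 1 has her items. For $b=0$ the outcomes coincide.

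The fraction collected is $s_1+(1-s_1)\theta+O(1/k)$. Let $w$ be the fractional part of $(k+1)s$. By (1), the agent with share $s$ is the early buyer when $w\le1-s$, so the fraction equals $1-|1-s-w|+O(1/k)$. By the Riemann–Lebesgue lemma, $w$ is asymptotically uniform and independent of $s$. Averaging over $w$ gives $\frac12+s(1-s)$. ∎

For a uniformly random share, the upper outcome collects two thirds of the money in the limit, while the canonical outcome collects all of it.

## 6 Conclusion and Future Directions

In this model the decline of prices is usually slight and occasionally total, and the distance to an allocation boundary decides which. Three questions remain.

- Is $N_k=2^k-1$ for every $k$? Our lower bound has a very small constant in the exponent. Equality holds exactly when corners never coincide in the recursion for the curves.
- Can the exact closing price at given rational budgets be computed in polynomial time? Theorem 3.7 only rules out listing all phases.
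- How much uncertainty about the budgets does it take to remove the crashes? Their exponentially small width suggests that very little suffices, but our analysis needs complete information.

## Appendix A. The Curves and the Canonical Outcome

### A.1 Shape of the Curves

We parametrize each curve by the total budget $x+y$. A *corner* is an interior point at which the direction changes. Throughout, $k=a+b$.

**Lemma A.1.** *There is a convex piecewise linear function $f^k_a$ on $[0,k+2]$ such that $C_{a,b}=\{(f^k_a(T),\,T-f^k_a(T))\}$. Moreover:*

1. *Its slopes lie in $[0,1]$. They are positive if $a\ge1$, and less than $1$ if $b\ge1$.*
2. *The curve runs from $(0,0)$ to $(a+1,b+1)$, and its first corner is $(\frac a{b+1},1)$.*
3. *For $a,b\ge1$, the maps $z\mapsto z_1$ and $z\mapsto z_2$ are piecewise affine bijections onto $C_{a-1,b}$ and $C_{a,b-1}$. A point is a corner if and only if one of its children is.*

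*In particular, $C_{a,b}$ has at most $\binom ka$ corners.*

*Proof.* The cases $a=0$ and $b=0$ are clear. Let $a,b\ge1$, and write $f=f^{k-1}_a$ and $g=f^{k-1}_{a-1}$. The two children of a point have the same total $t\in[0,k+1]$. So the points of $C_{a,b}$ are

$$
(x,y)=(f(t),\,t-g(t)),\qquad\text{with }p=f(t)-g(t). \tag{5}
$$

By induction $f'>0$ and $g'<1$. Hence $T=t+f(t)-g(t)$ is strictly increasing, and $dx/dT=f'/(f'+1-g')\in(0,1)$. This expression is strictly increasing in both $f'$ and $g'$. That proves convexity and parts 1 and 3.

At $t=k+1$ we get the point $(a+1,b+1)$. The initial slopes $f'=a/k$ and $g'=(a-1)/k$ give $dx/dT=a/(k+1)$. The first corner of $g$ is at $t=k/(b+1)$, which precedes that of $f$ at $t=k/b$, and there $y=1$. This proves part 2. The bound on the corners follows from Pascal's rule. ∎

We apply the notation $q,\sigma,\theta$ to all nonzero points of $C_{a,b}$, and put $D=1/q-1\ge0$. On the first edge, $\theta=0$. After it, convexity shows that $f^k_a(T)/T$ increases strictly, so $\theta$ increases strictly from $0$ to $1$. This gives the unique representation $(x,y)=\lambda z$ in Theorem 3.1.

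If $b\ge1$, then $y$ increases strictly along the curve. So $\theta$ is a function $\theta_{a,b}(D)$, which is strictly decreasing on $[0,b]$ and zero for $D\ge b$. If $b=0$, then $\theta>0$ implies $D=0$.

**Lemma A.2.** *For $k\ge1$ and $z\in C_{a,b}$ we have $x/(a+1)\le p(z)\le q$. If $a,b\ge1$, then $p(z)\ge p(z_1)$.*

*Proof.* Put $f^k_{-1}(t)=0$ and $f^k_{k+1}(t)=t$. With these conventions, (5) also describes the curves and prices for $a=0$ and for $b=0$. Let $d^k_a=f^k_a-f^k_{a-1}$. We claim that

$$
0\le d^k_0\le d^k_1\le\dots\le d^k_{k+1}.
$$

For $k=0$ this reads $0\le(t-1)_+\le\min(t,1)$ on $[0,2]$.

For the inductive step, fix $T$. For $0\le a\le k$, let $t_a$ solve $t_a+d^{k-1}_a(t_a)=T$, and let $\pi_a=T-t_a$. Thus $\pi_a$ is the price at the point of $C_{a,k-a}$ with total $T$. By induction $t_a\le t_{a-1}$ and $\pi_0\ge0$. For $1\le a\le k$,

$$
d^k_a(T)=f^{k-1}_a(t_a)-f^{k-1}_{a-1}(t_{a-1})=\pi_a-\big(f^{k-1}_{a-1}(t_{a-1})-f^{k-1}_{a-1}(t_a)\big).
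$$

The bracket lies between $0$ and $t_{a-1}-t_a=\pi_a-\pi_{a-1}$. So $\pi_{a-1}\le d^k_a(T)\le\pi_a$. Also $d^k_0(T)=\pi_0$ and $d^k_{k+1}(T)=\pi_k$. This proves the claim.

Now let $z$ correspond to $t$ in (5), so that $p(z)=d^{k-1}_a(t)$. The inequality $\pi_{a-1}\le d_a$, applied at level $k-1$ and total $t$, is $p(z_1)\le p(z)$. Finally,

$$
x=\sum_{i=0}^ad^{k-1}_i(t)\le(a+1)p,\qquad y=\sum_{i=a}^kd^{k-1}_i(t)\ge(b+1)p.\qquad∎
$$

Suppose $b\ge1$ and $\theta>0$. Passing to the first child $a$ times leaves $y$ unchanged and ends at $(r,y)\in C_{0,b}$, where $r=(y-1)/b=(1-D/b)q>0$. By Lemma A.2, all prices along the way are at least $r$.

### A.2 The Conserved Slack

Let $a,b\ge1$, and write $p=(1-\eta)q$. Subscripts $1$ and $2$ refer to the children. Direct substitution gives

$$
q_1=q,\qquad q_2=\Big(1+\frac\eta b\Big)q,\qquad \sigma_1=\sigma+\eta q,\qquad \sigma_2=\sigma-\frac ab\,\eta q. \tag{6}
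$$

Together with Lemma A.2, this yields

$$
\eta=\theta_{a-1,b}(D)-\theta_{a,b}(D)\in\Big[0,\frac1{a+1}\Big],\qquad D_1=D,\qquad D-D_2=\frac{(1+D_2)\,\eta}b. \tag{7}
$$

It also yields the martingale identity, in which the price does not appear:

$$
k\sigma=a\sigma_1+b\sigma_2. \tag{8}
$$

### A.3 Proof of Theorem 3.1

We use induction on $k$, and choose the unit of money so that $\lambda=1$. If $a=0$, then $y>kx$. Agent 2 wins everything at price $x$ and keeps $y-kx=1$. If $b=0$, then $x>ky$. Agent 1 wins everything at price $y=1$ and keeps $\sigma$.

Let $a,b\ge1$ and $p=p(z)$. By induction, the utilities with $k-1$ items are continuous in the budgets off the boundary. (At $\theta=1$ the two numberings agree, since $z=(a+1,b+1)$ and both agents keep $\lambda$.) Since $\sigma_1\ge\sigma>0$, the induction hypothesis applies to $z_1$ and gives

$$
W_1(p)=av_1+r,\qquad L_2(p)=bv_2+1.
$$

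We show that agent 2's critical price is $p$, and that agent 1's is at least $p$.

**Case 1: $\sigma_2>0$.** The hypothesis applies to $z_2$, so $W_2(p)=bv_2+1=L_2(p)$. Hence agent 2's critical price is $p$. Also $L_1(p)=av_1+\ell_2$, where $\ell_2$ is what agent 1 keeps from $z_2$.

- If $b\ge2$, then $\ell_2=(br-p)/(b-1)\le r$, with equality only if $p=r$.
- If $b=1$, then $y-p=1$. So $p=r\le1$ and $\ell_2=x-a\le(a+1)r-a\le r$.

If $\ell_2<r$, then continuity shows that agent 1's critical price exceeds $p$, and she wins at price $p$.

If $\ell_2=r$, the first round is a tie at $p=r$, and the utilities do not depend on the winner. When agent 1 wins it, all $k$ prices equal $r$. When agent 2 wins it, the prices have the same sum and each is at least $r$, so again they all equal $r$.

**Case 2: $\sigma_2=0$.** Now $x/(y-p)=a/b$ and $y-p\le1$. If agent 2 wins at a price slightly below $p$, then by induction she wins $b$ further items. She prefers this to losing. If she wins at a price $p'$ slightly above $p$, she wins $b-1$ further items, and

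$$
W_2(p')\le bv_2+y-p'<bv_2+1\le L_2(p').
$$

So her critical price is $p$.

As $p'\downarrow p$, the value of $\theta$ at $(x,y-p')$ tends to $0$, and so does the amount that agent 1 keeps from there. Hence $L_1(p')\to av_1$, while $W_1(p')\to av_1+r$. Since $r>0$, agent 1's critical price exceeds $p$, and she wins at price $p$.

In both cases the rest of the outcome is given by the induction hypothesis for $z_1$. The claims about the order and range of the prices are Lemma A.2. ∎

### A.4 Proof of Proposition 3.6

We first prove a claim by induction. Let $z=(x,y)\in C_{a,b}$ have $\theta>0$. If agent 1 has at most $x$ and agent 2 has strictly more than $y$, then agent 2 can secure either more than $b$ items, or $b$ items and one unit of money.

If $b=0$ she bids $0$, and if $a=0$ she bids $x+$ throughout. Otherwise she bids $p(z)$. If she loses, apply the hypothesis to $z_1$. If she wins and $\sigma_2>0$, apply it to $z_2$. If she wins and $\sigma_2=0$, she has more than $y-p=bx/a$ left, so she can afford $b$ items at a price slightly above $x/a$. Agent 1 can pay that price at most $a-1$ times. Hence agent 2 obtains $b$ of the remaining $a+b-1$ items, for a total of $b+1$. This proves the claim.

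Now let the budgets be $z$ itself, so that $(1+D)q=1$. If $\theta<1$, apply the claim, rescaled, to $(x,y-\varepsilon')$ and let $\varepsilon'$ be small. The scale $\lambda$ of this pair tends to $1$ as $\varepsilon'\to0$. If $\theta=1$, agent 2 bids slightly above $q=1$ until she has $b$ items. This proves the first statement.

Agent 1 can secure $a$ items by bidding slightly above $q$. Under a pure strategy profile the expected number of items won by an agent is a multiple of $2^{-k}$. Since $2^{-k}v_i$ exceeds both budgets, in a pure Nash equilibrium the expected numbers must be at least $a$ and $b$, and hence exactly $a$ and $b$. Agent 2's guarantee then shows that she keeps at least $1$ in expectation. So the expected revenue is at most $x+y-1=\mathrm{Rev}+\ell\le\mathrm{Rev}+q$. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Notation

Arrange $a$ ones and $b$ twos in uniformly random order, and let $J=J_{a,b}$ be the length of the final run of twos. Thus $J_{0,b}=b$ and $J_{a,0}=0$. For $a,b\ge1$, conditioning on the first symbol shows that

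$$
k\,\mathbb E\,\varphi(J_{a,b})=a\,\mathbb E\,\varphi(J_{a-1,b})+b\,\mathbb E\,\varphi(J_{a,b-1}) \tag{9}
$$

for every function $\varphi$. For $0\le j\le b$ we have $\Pr(J\ge j)=\binom{k-j}a/\binom ka\le(b/k)^j$. Summing these tails at integer $d$ and interpolating gives

$$
H_{a,b}(d):=\mathbb E(J-d)_+=\frac b{a+1}\,Q_{a,b}(d). \tag{10}
$$

### B.2 The Lower Bound

**Lemma B.1.** *For $b\ge1$ we have $\theta_{a,b}(D)\ge\mathbb E\big[(J-D)_+/J\big]$, where the term is $0$ if $J=0$. Consequently the lower bound in (4) holds.*

*Proof.* Let $\varphi_j(q)=((j+1)q-1)_+/j=q(j-D)_+/j$, and let $\varphi_0=0$. We show that $\sigma\ge\mathbb E\varphi_J(q)$ on every curve. This is an equality for $a=0$ and trivial for $b=0$. The inductive step follows from (8) and (9), because $q_1=q\le q_2$ and each $\varphi_j$ is non-decreasing.

For any $t>0$,

$$
\frac{(J-D)_+}J\ \ge\ \frac{(J-D)_+-(J-D-t)_+}{D+t}.
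$$

Take $t=\lceil1/\mu\rceil\le2/\mu$. By (3) and (10), $H(D+t)\le H(D)/e$. Therefore

$$
\theta\ge\Big(1-\frac1e\Big)\frac{\mu H(D)}{2+\mu D}\ge\frac{1-\mu}4\cdot\frac{Q(D)}{1+\mu D}.\qquad∎
$$

### B.3 The First Upper Bound

**Lemma B.2.** *For $b\ge1$ we have $\theta_{a,b}(D)\le P_{a,b}(D)$.*

*Proof.* We use induction on $k$. Equality holds if $a=0$, $D=0$ or $D\ge b$. So let $a\ge1$ and $0<D<b$, and put $n=b-D$ and $\Pi=P_{a-1,b}(D)$.

Suppose for contradiction that $\theta>P_{a,b}(D)=(1-D/k)\Pi$. By induction $\theta_1\le\Pi$. So (7) and (8) give

$$
\eta<\frac{D\Pi}k,\qquad \frac{b\sigma_2}q=k\theta-a\theta_1>n\Pi>0. \tag{11}
$$

If $b=1$, then $\sigma_2>0$ forces $D_2=0$. Then (7) gives $D=\eta$, contradicting (11). So $b\ge2$ and $D_2<b-1$. By induction,

$$
\sigma_2\le q_2\Big(1-\frac{D_2}{b-1}\Big)P_{a-1,b}(D_2)=q\,\frac{n-1+\eta}{b-1}\,P_{a-1,b}(D_2). \tag{12}
$$

Put $\gamma=(1+D)(1-\Pi)/(bk)$. We bound the two factors in (12).

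First, (7) and (11) give $(D-D_2)/D\le(1+D)\Pi/(bk)$. The function $P_{a-1,b}$ is convex and equals $1$ at $0$. Hence

$$
P_{a-1,b}(D_2)\le\Pi+\frac{D-D_2}D(1-\Pi)\le(1+\gamma)\Pi.
$$

Second, $1-\Pi\le aD/b$, so (11) gives

$$
D-b\eta\ge\frac{D\,(a+b(1-\Pi))}k\ge\frac{b(1-\Pi)(1+D)}k=b^2\gamma.
$$

Therefore

$$
\frac{b(n-1+\eta)}{b-1}=n-\frac{D-b\eta}{b-1}\le n-b\gamma\le n(1-\gamma).
$$

Now (12) gives $b\sigma_2/q\le n\Pi(1-\gamma^2)$, which contradicts (11). ∎

### B.4 The Second Upper Bound

Put $G_{a,b}=\frac{k+1}{a+1}Q_{a,b}=\frac{k+1}bH_{a,b}$ and $K_a=100\,\frac{a+1}{a+2}$. The constants $K_a$ increase from $50$ toward $100$.

**Lemma B.3.** *For $b\ge1$ and $D>0$ we have $\theta_{a,b}(D)\le K_aG_{a,b}(D)/D$.*

*Proof.* We use induction on $k$. Put $u=\mu D$, so that the claim reads $\theta\le K_aQ(D)/u$. It is trivial if $D\ge b$, and it follows from Lemma B.2 if $u\le50$. This covers $a=0$. So assume that $a\ge1$, $u>50$ and $50<D<b$.

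Write $G,G_1,G_2$ for the values at $D$ of $G_{a,b},G_{a-1,b},G_{a,b-1}$. We need three estimates.

*Averaging.* By (9) and (10),

$$
kG-aG_1-bG_2=Q_{a-1,b}(D)-Q_{a,b-1}(D)\ge0. \tag{13}
$$

The inequality holds because $P_{a,b-1}\le P_{a-1,b}$.

*The first child.* At integers $m$ we have $P_{a,b}(m)=(1-m/k)P_{a-1,b}(m)$. So $G/G_1\ge\frac a{a+1}\big(1-\frac{D+1}k\big)$, and hence

$$
1-\frac G{G_1}\le\frac1{a+1}+\frac{D+1}k\le\frac{1+2u}{a+1}. \tag{14}
$$

*The second child.* The function $h(d)=G_{a,b-1}(d)/d$ is convex and non-increasing. By (7), $D-D_2\le1$, so $m=\lfloor D_2\rfloor\ge D/2$. Using (7) again, with right derivatives,

$$
(b+\eta)h(D_2)-bh(D)\le\eta\Lambda,\qquad\text{where }\Lambda=h(D_2)+(1+D_2)\,|h'(D_2)|.
$$

Since $D_2\ge1$, we have $\Lambda\le3G_{a,b-1}(D_2)/D_2+2|G'_{a,b-1}(D_2)|$. By (3), $G_{a,b-1}(D_2)\le e^{-\mu m}/\mu$. Since $a/(k-1)\ge\mu/2$,

$$
|G'_{a,b-1}(D_2)|=\frac k{b-1}\Pr(J_{a,b-1}>m)\le\frac k{k-1}\Big(\frac{b-1}{k-1}\Big)^m\le2e^{-\mu m/2}.
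$$

Therefore

$$
\Lambda\le\frac6ue^{-u/2}+4e^{-u/4}\le5e^{-u/4}. \tag{15}
$$

Now suppose for contradiction that $\theta>K_aG/D$. By induction $\theta_1\le K_{a-1}G_1/D$, so

$$
\eta=\theta_1-\theta<K_{a-1}(G_1-G)/D.
$$

By induction we also have $b\sigma_2/q\le K_a(b+\eta)h(D_2)\le K_a(bG_2/D+\eta\Lambda)$. Substituting into (8) and using (13),

$$
k\theta\le\frac{kK_aG}D-\frac{K_aK_{a-1}G_1}D\left[a\Big(\frac1{K_{a-1}}-\frac1{K_a}\Big)-\Big(1-\frac G{G_1}\Big)\Lambda\right].
$$

By (14) and (15), the bracket is at least

$$
\frac1{a+1}\Big(\frac1{100}-5(1+2u)e^{-u/4}\Big),
$$

which is positive for $u\ge50$. Thus $\theta\le K_aG/D$, a contradiction. ∎

### B.5 Completing the Proof

Lemmas B.2 and B.3 give $\theta\le Q(D)$ and $\mu D\,\theta\le100\,Q(D)$. Adding them gives the upper bound in (4).

Let $\Gamma(d)=P(d)/(1+\mu d)$. This function decreases strictly from $1$ to $0$ on $[0,b]$ and also satisfies (3). Since $3/\mu\ge1+2/\mu$,

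$$
\Gamma(D+3/\mu)\le(1-\mu)e^{-2}\,\Gamma(D)\le\theta .
$$

Hence $D^*\le D+3/\mu$. If $D\ge6/\mu$, then $Q(D)\le P(D-1)$ gives

$$
\theta\le101\,\Gamma(D-1)\le101e^{-5}\,\Gamma(D-6/\mu)\le\Gamma(D-6/\mu).
$$

Hence $D^*\ge D-6/\mu$, which is trivial if $D<6/\mu$. Finally, the right side of (2) is within $2/k$ of $D/k$. This gives the estimate for the revenue. ∎

## Appendix C. Proof of Theorem 3.7

### C.1 The Upper Bound

Along an edge of $C_{a,b}$ other than the first, all prices are affine in the point, by Lemma A.1(3) and Theorem 3.1. Such an edge does not lie on a line through the origin. So the prices are linear on the cone that it spans.

There are at most $\sum_a\binom ka=2^k$ such edges for each numbering of the agents. The ratio $1$ is not interior to any of the cones, since it is either a boundary or has $\theta=1$. By symmetry, at most $2^k$ cones have $B_1<B_2$. Two of them, coming from $C_{0,k}$ and $C_{k,0}$, meet at the ratio $1/(k+1)$, and on both of them every price equals $B_1$. Hence $N_k\le2^k-1$.

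### C.2 The Lower Bound

At a corner with $0<\theta<1$ the scale $\lambda$ is not locally linear in the budgets, so neither is the closing price $(y-\lambda)/b$. It therefore suffices to find exponentially many such corners on one curve with $1\le a<b$. The difficulty is that corners inherited from the two children might coincide. We work deep inside a crash, where successive rounds move a corner by rapidly decreasing amounts.

Let $\kappa=10^{-6}$, $m=\lfloor\kappa k/2\rfloor\ge1$ and $j=k-2m$. Then $m\le\kappa j$.

For a point $z$ on a curve, let $U_1z$ be the point whose first child is $z$, and let $U_2z$ be the point whose second child is $z$. By Lemma A.1(3), both operations take corners to corners. By (7), $U_1$ preserves $D$. If $U_2z\in C_{a,b}$ has discount $D'$, then

$$
D'-D(z)=\frac{1+D(z)}b\,\eta\ \ge0,\qquad\eta=\theta_{a-1,b}(D')-\theta_{a,b}(D'). \tag{16}
$$

Start from the corner $z^0=(0,1)\in C_{0,j}$, which has $D=j$. Put $z^1=U_2U_1z^0$. For $2\le i\le m$ choose either

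$$
\text{(A)}\quad z^i=U_1U_2z^{i-1}\qquad\text{or}\qquad\text{(B)}\quad z^i=U_2U_1z^{i-1}.
$$

Each $z^i$ is a corner of $C_{i,j+i}$. Let $\varepsilon_i=D(z^i)-D(z^{i-1})$. In (16) we have $(a,b)=(i-1,j+i)$ for choice (A), and $(a,b)=(i,j+i)$ for choice (B).

**Lemma C.1.** *Every discount in this construction lies in $[j,j+\frac12]$.*

*Proof.* Discounts never decrease, so they are at least $j$. By Lemma B.2, the value of $\eta$ in the first step is at most $P_{0,j+1}(j)\le\kappa$. In step $i\ge2$ it is at most

$$
P_{i-2,j+i}(j)=\prod_{l=i}^{2i-2}\frac l{j+l}\le(2\kappa)^{i-1}.
$$

As long as $D\le j+\frac12$, equation (16) gives $\varepsilon_i\le2\eta$. These bounds sum to less than $\frac12$, so the claim follows by induction. ∎

**Lemma C.2.** *For $2\le i\le m$ put $g_i=P_{i-2,j+i}(j)/(i-1)$. Then:*

1. *Choice (A) gives $(\frac1{64}-303\kappa)g_i\le\varepsilon_i\le303g_i$.*
2. *Choice (B) gives $0\le\varepsilon_i\le606\kappa g_i$.*
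3. *If $i<m$, then $g_{i+1}\le4\kappa g_i$.*

*Proof.* Let $b=j+i$, $0\le a\le i-1$ and $d\in[j,j+\frac12]$. Then

$$
1-\mu\ge\tfrac12,\qquad\tfrac{a+1}3\le\mu d\le a+1,\qquad\tfrac12P_{a,b}(j)\le Q_{a,b}(d)\le P_{a,b}(j).
$$

So (4) gives

$$
\frac1{32}\cdot\frac{P_{a,b}(j)}{a+1}\le\theta_{a,b}(d)\le303\cdot\frac{P_{a,b}(j)}{a+1}.
$$

In particular $g_i/32\le\theta_{i-2,b}(d)\le303g_i$. Since $P_{i-1,b}(j)\le2\kappa P_{i-2,b}(j)$, we also have $\theta_{i-1,b}(d)\le606\kappa g_i$. By Lemma C.1, the factor $(1+D(z))/b$ in (16) lies in $[\frac12,1]$. This proves parts 1 and 2. For part 3,

$$
\frac{g_{i+1}}{g_i}\le\frac{j+i}i\cdot\frac{2i-1}{j+2i-1}\cdot\frac{2i}{j+2i}\le4\kappa.\qquad∎
$$

Consider two sequences of choices that first differ at step $i$. Their increments at that step differ by at least $(\frac1{64}-909\kappa)g_i$. In either sequence the later increments are non-negative and sum to at most

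$$
303\,\frac{4\kappa}{1-4\kappa}\,g_i\le1300\kappa g_i .
$$

Since $2209\kappa<\frac1{64}$, the two final discounts are different.

Hence $C_{m,j+m}$ has at least $2^{m-1}$ distinct corners with $0<D<j+m$, that is, with $0<\theta<1$. So $N_k\ge2^{m-1}=2^{\Omega(k)}$. ∎
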